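# Keep Your Representation Secret: Near-Optimal Privacy-Utility Tradeoff for Federated Learning of Arbitrary Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated representation learning, a server publishes a differentially private representation and every client fits its own head. Known guarantees need a linear regression model, a Lipschitz parametrization or a margin. We show that some such restriction is unavoidable. For classification with a linear representation of $\mathbb R^d$, every protocol that publishes a private message has constant error unless each client holds $\Omega(d)$ labels, however many clients take part.

We then remove this obstruction for all representation classes by keeping the representation secret. Our algorithm SPHINX tells each client only how the learned representation labels that client's own unlabeled inputs, and the client distills a model from these labels. The algorithm is jointly differentially private at the user level, and the unlabeled data are protected too. For arbitrary heterogeneous distributions and any bounded loss, its excess risk is the non-private rate plus $\tilde O(P/(n\epsilon^2))$. Here $n$ is the number of clients and $P$ is the logarithm of the growth function of the representation class. A lower bound shows that the resulting trade-off is optimal up to logarithms for constant $\epsilon$. The main tool is a jointly private exponential mechanism that pays for the number of behaviors on the data instead of the number of candidates. The results are statistical, and the algorithm is not computationally efficient.

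## 1 Introduction

Clients in federated learning often agree on a useful representation of the input while disagreeing on how to classify it. Shen et al. (2023) use this to learn under user-level differential privacy (DP). Their method CENTAUR publishes a private representation and keeps the heads local. It beats stand-alone training in image classification experiments with neural networks. Its utility theorem, however, covers only noiseless linear regression with isotropic inputs.

This leaves the general question open. *Suppose that a shared representation can be learned without privacy. Can clients obtain the same benefit privately, and how many clients does this take?* Standard DP theory suggests a negative answer, since even thresholds on the real line cannot be learned privately (Alon, Livni, Malliaris and Moran, 2019).

**Contributions.** We show that the answer is positive, provided that the representation is not published and clients have unlabeled data of their own.

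1. *A selection mechanism.* The exponential mechanism pays $\log|\Phi|$ to choose from a set $\Phi$. Suppose that each client needs to learn only its own view of the choice. We show that, under joint DP, $|\Phi|$ can be replaced by the number of distinct tuples of views on the actual private dataset (Theorems 5.1 and 5.2).

2. *A trade-off for every representation class.* Let each client hold $m$ labeled points and enough unlabeled ones, and let $K\ge1$ be the logarithm of the growth function of the heads. For constant $\epsilon$ and inverse-polynomial $\delta$, the optimal excess risk, in the worst case over problems of complexity $(P,K)$, is
$$\tilde\Theta\Big(\min\{1,\sqrt{K/m}\}+\min\{1,P/n\}\cdot\min\{1,\sqrt{P/m}\}\Big)\tag{1}$$
(Theorems 5.3 and 6.1). For ReLU networks of fixed depth and feature dimension, the number of clients needed is nearly linear in the number of weights. No margin, norm bound, task diversity or public data is assumed (Corollary 5.4).

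3. *Both provisos are necessary.* If the server publishes its output, or if clients lack unlabeled data, constant error is unavoidable for linear representations until each client holds $\Omega(d)$ labels (Theorem 6.2). That is the order at which a client can learn alone.

### 1.1 Related Work

Jain et al. (2021), Shen et al. (2023) and Snedeker et al. (2025) give efficient private algorithms for regression with a shared linear representation. Beyond regression, the closest results are also information-theoretic. Jain et al. apply the exponential mechanism (McSherry and Talwar, 2007) to Lipschitz losses on a bounded parameter set, and Snedeker et al. treat linear classification under a margin loss. All these algorithms publish the representation. Aliakbarpour et al. (2024) show that separate outputs can save a polynomial factor on certain indexed problems. Our results give a generic algorithm with separate outputs, and an unbounded separation.

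Standard private classification needs finite Littlestone dimension; see Moran and Yan (2026) for nearly linear bounds in that dimension. Public unlabeled data remove this requirement (Beimel, Nissim and Stemmer, 2013; Alon, Bassily and Moran, 2019). So does answering prediction queries instead of releasing a model (Dwork and Feldman, 2018; Bassily et al., 2018). Yan (2026) answers many queries while protecting the training set. Naor et al. (2023) also protect each single query, with a sample size quadratic in the VC dimension. Here a client submits enough points to recover a whole model, and all of them must be protected together.

Our mechanism builds on several known ideas. Beimel, Nissim and Stemmer (2015) use the fact that one binary point splits a labeling in at most two ways. Stability from strong convexity is due to Bousquet and Elisseeff (2002), and Block et al. (2024) apply it to predictions on public points. We also use bagging (see Soloff et al., 2024) and a noisy test for a dominant vote (Thakurta and Smith, 2013; Papernot et al., 2018). The new step is to select a sketch with at most one random bit per client, and then decode entire views from it in a stable way.

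## 2 Notations and Background on Privacy

**Notations.** We write $G\subset_\rho A$ if $G$ contains each element of $A$ independently with probability $\rho$. Distributions on a finite set are treated as vectors, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants. The symbols $\tilde O,\tilde\Theta$ hide logarithmic factors. Throughout, $n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and the usual measurability conditions are assumed.

Two collections of $n$ local datasets are *$j$-neighbors* if they differ only in the dataset of client $j$. Two laws are *$(\epsilon,\delta)$-close* if $\mu(E)\le e^\epsilon\mu'(E)+\delta$ and $\mu'(E)\le e^\epsilon\mu(E)+\delta$ for all events $E$. An algorithm is *user-level $(\epsilon,\delta)$-DP* if its output laws on any two neighbors are $(\epsilon,\delta)$-close.

**Definition 2.1** (Joint DP; Kearns et al., 2014). An algorithm that gives one output to each client is *$(\epsilon,\delta)$-JDP* if, for every $j$ and every pair of $j$-neighbors, the joint laws of the outputs of all clients other than $j$ are $(\epsilon,\delta)$-close.

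**Threat Models.** The server is trusted, and all other clients may collude against client $j$. In the *billboard model* (Hsu et al., 2014), the server publishes a user-level DP message. Each client then computes its model from this message and its own data. Billboard algorithms, including CENTAUR, are JDP. We keep the same server and the same adversary, but send a separate message to each client.

## 3 Problem Formulation

Let $\Phi$ be a class of representations and $\mathcal H$ a class of heads. Each model $h\circ\phi$ maps inputs to a finite set $\mathcal A$ of predictions, and $\ell(a,y)\in[0,1]$ is an arbitrary loss.

Client $i$ has an arbitrary distribution $\mathcal D_i$ over pairs $(x,y)$. Its private dataset consists of $m$ labeled points and $M$ unlabeled inputs from $\mathcal D_i$. All draws are independent. In the upper bounds we assume $M\ge m$.

Let $R_i(g)=\mathbb E_{\mathcal D_i}\ell(g(x),y)$, and let $\hat R_i(g)$ be the average loss on the labeled points. The excess risk of personalized models $g_1,\dots,g_n$ is
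$$\mathcal E=\mathbb E\,\frac1n\sum_iR_i(g_i)-\mathrm{OPT},\qquad \mathrm{OPT}=\inf_{\phi\in\Phi}\frac1n\sum_i\inf_{h\in\mathcal H}R_i(h\circ\phi).$$

**Definition 3.1** (Complexity). Given $2M$ inputs for each client, the *trace* $\tau_i(\phi)\subseteq\mathcal A^{2M}$ is the set of labelings of client $i$'s inputs by the models $h\circ\phi$, $h\in\mathcal H$. The problem has *complexity $(P,K)$*, where $P\ge1$ and $K\ge0$, if for every choice of inputs
$$\big|\{(\tau_1(\phi),\dots,\tau_n(\phi)):\phi\in\Phi\}\big|\le e^P\qquad\text{and}\qquad\max_{i,\phi}|\tau_i(\phi)|\le e^K.$$

For example, a binary class of VC dimension $v\ge1$ with a single trivial head has $P=O(v\log(nM))$ and $K=0$. Non-private empirical risk minimization (ERM) gives $\mathcal E=O\big(\sqrt{(P+nK)/(nm)}\big)$. Stand-alone ERM gives $O\big(\sqrt{(P+K)/m}\big)$.

**Remark 3.2** (Why the exponential mechanism does not apply). Only $e^P$ representations can be told apart on the data, but which ones they are depends on the private inputs. Client $j$ may distinguish exponentially many representations that look identical to everyone else. A uniform prior on the distinguishable representations then favors that group exponentially, and the other clients can see that $j$ is present.

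## 4 Jointly Private Federated Representation Learning

We describe the server for a general selection problem. The data of client $i$ determine a *view map* $v_i:\Phi\to V$, where $V$ is finite, and a *score* $s_i:V\to[0,1]$. The server looks for a $\phi$ with small total score $s(\phi)=\sum_is_i(v_i(\phi))$, and tries to give $v_i(\phi)$ to client $i$. The set of *patterns* is
$$\mathcal T=\{(v_1(\phi),\dots,v_n(\phi)):\phi\in\Phi\}.$$
For a finitely supported distribution $\pi$ on $\Phi$, let $\pi_i$ be the law of $v_i(\phi)$ under $\phi\sim\pi$.

> **Algorithm 1: Server procedure of SPHINX**
>
> Set $q=\epsilon/10$, $\ \Lambda=\log(8n/\delta)$, $\ \sigma=1/(12\sqrt\Lambda)$ and $\rho=\big(q/(200\Lambda)\big)^2$.
>
> **[Phase 1: Select a sketch.]** Draw a set of anchors $A\subset_q[n]$ and independent uniformly random functions $\chi_i:V\to\{0,1\}$. The *sketch* of $\phi$ is $(\chi_i(v_i(\phi)))_{i\in A}$. For each attainable sketch $z$, let $\mathrm{cost}(z)$ be the least $s(\phi)$ among the $\phi$ with sketch $z$. Draw an attainable $z$ with probability proportional to $e^{-q\,\mathrm{cost}(z)}$.
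>
> **[Phase 2: Decode.]** For $G\subseteq[n]$ and $H\subseteq A$, let $\pi^{G,H}$ minimize
> $$J_{G,H}(\pi)=\frac12\sum_{i\in G}\|\pi_i\|^2+8\sum_{i\in H}\pi_i\{v:\chi_i(v)\ne z_i\}.$$
> Put $p_i=\mathbb E\big[\pi_i^{G,H}\mid i\in G\big]$, where $G\subset_\rho[n]$ and $H\subset_{\rho/q}A$ are independent.
>
> **[Phase 3: Release.]** Draw independent $\zeta_i\sim\mathcal N(0,\sigma^2)$. If $\|p_i\|_\infty+\zeta_i>3/4$, send client $i$ the mode of $p_i$, breaking ties by a fixed order. Otherwise send $\bot$.

**Server procedure (Algorithm 1).** The objective $J_{G,H}$ depends only on the law that $\pi$ induces on the finite set $\mathcal T$, so a minimizer exists. Its marginals for $i\in G$ are unique by strict convexity. The anchors and the sketch are never released. The server does not need to know $P$.

> **Algorithm 2: Client procedure of SPHINX** (client $i$, parameter $\gamma\in(0,1]$)
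>
> **[Phase 1: Define views and scores.]** Among the labelings of the client's $m+M$ inputs by models $h\circ\phi$ with $h\in\mathcal H$, let $v_i(\phi)$ be one that minimizes $\hat R_i$. Ties are broken by a fixed order. Put
> $$\beta_i=\min_{g\in\mathcal H\circ\Phi}\hat R_i(g),\qquad s_i(v)=\min\{1,(\hat R_i(v)-\beta_i)_+/\gamma\}.$$
>
> **[Phase 2: Distill.]** If the server sends a labeling $v$ with $\hat R_i(v)\le\beta_i+\gamma$, output any $g_i\in\mathcal H\circ\Phi$ that produces $v$. Otherwise output a stand-alone ERM.

**Client procedure (Algorithm 2).** The client ends with a complete model, which it can use on new inputs without further interaction. The view $v_i(\phi)$ is determined by the trace of $\phi$ and the client's labels, so $|\mathcal T|\le e^P$.

## 5 The Utility-Privacy Trade-off for Arbitrary Representations

### 5.1 Analysis of SPHINX

**High level idea.** A client contributes at most one bit to the sketch, so it can at most double the weight of a sketch of the others. This removes the difficulty in Remark 3.2.

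The sketch is still enough to identify the pattern approximately, since two patterns that differ at many clients have very different sketches. Releasing an arbitrary pattern that matches the sketch would leak information. Phase 2 instead finds a canonical distribution over nearby patterns. Strong convexity and averaging make its marginals insensitive to any one client.

Most of these marginals are nearly point masses. A whole view can therefore be released at the privacy cost of one scalar test, however long the view is.

Let $\hat\phi$ attain $\mathrm{cost}(z)$ for the selected sketch. Let $F$ be the set of clients that do not receive $v_i(\hat\phi)$.

**Theorem 5.1** (Utility Analysis). *For all view maps and scores, Algorithm 1 satisfies*
$$\mathbb E\,s(\hat\phi)\le\min_{\phi\in\Phi}s(\phi)+\frac{10\log|\mathcal T|}{\epsilon},\qquad \mathbb E|F|\le\frac{C\Lambda^2\log|\mathcal T|}{\epsilon^2}+\delta .$$

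**Theorem 5.2** (Privacy Bound). *For every set $\Phi$, Algorithm 1 is $(\epsilon,\delta)$-JDP with respect to replacing a pair $(v_j,s_j)$. Hence the models $g_1,\dots,g_n$ are $(\epsilon,\delta)$-JDP with respect to a client's entire labeled and unlabeled data.*

The proofs are in Appendices B and C.

**Overall Utility-Privacy Trade-off.** Combining Theorem 5.1 with uniform convergence gives the main result, proved in Appendix D.

**Theorem 5.3.** *Consider any problem of complexity $(P,K)$ and any distributions $\mathcal D_1,\dots,\mathcal D_n$.*

*(i) With $\gamma=1$, SPHINX satisfies*
$$\mathcal E\le C\left(\sqrt{\frac{P+nK}{nm}}+\frac{P+K}{M}+\frac{P\Lambda^2}{n\epsilon^2}\right).$$

*(ii) With $\gamma=\min\{1,2\sqrt{(P+K)/m}\}$, it satisfies*
$$\mathcal E\le C\left(\sqrt{\frac{K+1}{m}}+\frac{P+K}{M}+\min\Big\{1,\frac{P\Lambda^2}{n\epsilon^2}\Big\}\min\Big\{1,\sqrt{\frac Pm}\Big\}\right).$$
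*In case (ii), every client also keeps the stand-alone guarantee $\mathbb ER_i(g_i)\le\inf_{g\in\mathcal H\circ\Phi}R_i(g)+C\sqrt{(P+K)/m}$.*

The first term in (i) is the non-private rate, and the second is the cost of distillation.

**Corollary 5.4** (Neural networks). *Let $\Phi$ consist of the ReLU networks of a fixed architecture with $W$ real parameters, $L$ layers and $k$ outputs. Let the heads be $u\mapsto\mathrm{sign}\langle w,u\rangle$, and let $\ell$ be the 0-1 loss. For arbitrary client distributions, SPHINX attains $\mathcal E\le\alpha$ with*
$$m=\tilde O\Big(\frac k{\alpha^2}\Big),\qquad M=\tilde O\Big(m+\frac{W(L+k)}{\alpha}\Big),\qquad n=\tilde O\Big(\frac{W(L+k)}{\alpha\epsilon^2}\Big).$$

For a linear representation $\phi(x)=B^\top x$ with $B\in\mathbb R^{d\times k}$, this gives $n=\tilde O(dk^2/(\alpha\epsilon^2))$. For fixed $k$, $\alpha$ and $\epsilon$, the total number of labels is $\tilde O(d)$. Even without privacy, $\Omega(d)$ labels are needed.

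## 6 Lower Bounds

**Statistical heterogeneity has a price.** When all clients have the same distribution, $m$ samples per client reduce the number of clients needed by a factor of about $\sqrt m$ (Ghazi et al., 2023). With heterogeneous clients there may be no such saving.

**Theorem 6.1.** *Let $P\ge C$ and $\delta\le1/(100n)$. There is a problem of complexity $(P,0)$ such that, for all $m$ and $M$, every $(\epsilon,\delta)$-JDP algorithm has*
$$\mathcal E\ge c\,\min\Big\{1,\frac{P}{n\epsilon\log P}\Big\}\min\Big\{1,\sqrt{\frac{\epsilon P}{m}}\Big\}$$
*for some client distributions.*

The term $\min\{1,\sqrt{K/m}\}$ is necessary even without privacy. To see this, take a single representation and heads that realize all binary labelings of $\lfloor K\rfloor$ points. Then draw the clients' tasks independently from the prior in the classical agnostic lower bound (Devroye et al., 1996, Chapter 14).

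Together with Theorem 5.3(ii), these bounds prove (1) for constant $\epsilon$, inverse-polynomial $\delta\le 1/(100n)$ and $M\ge\max\{m,(P+K)\sqrt m\}$.

**The representation cannot be published.** Consider the linear case of Corollary 5.4, with $d$ even and any $k\ge1$.

**Theorem 6.2.** *Let $n$ be arbitrary, $\epsilon\le0.1$ and $\delta\le c/(n^2\log n)$. In each of the following cases there are client distributions with $\mathrm{OPT}=0$ on which $\mathcal E\ge1/1000$:*

*(a) the algorithm is an $(\epsilon,\delta)$-DP billboard algorithm, $m\le d/4$, and $M$ is arbitrary;*

*(b) the algorithm is $(\epsilon,\delta)$-JDP and $m+M\le d/4$.*

The proofs are in Appendices E and F. Theorem 6.2 rests on the $\log^*$ lower bound for thresholds, so it uses inputs of very high precision. On a fixed finite grid the billboard exponential mechanism applies, at a cost that grows with the grid.

**Conclusion.** Under joint DP and with local unlabeled data, the privacy cost of collaboration is governed by a growth function, as in non-private learning. In the billboard model this fails even for linear representations. Three questions remain open.

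- Our upper and lower bounds differ in their dependence on $\epsilon$.
- Theorem 6.1 uses a large prediction set. The dependence on $m$ may be better for binary classification.
- SPHINX enumerates patterns and has large constants. Efficient versions for structured classes would be valuable.

## A More on Preliminaries

**Fact A.1** (Gaussian mechanism; Dwork and Roth, 2014, Theorem A.1). Let $\epsilon'\in(0,1)$, $\|u-u'\|\le\Delta$ and $\sigma>\Delta\sqrt{2\log(1.25/\delta')}/\epsilon'$. Then $\mathcal N(u,\sigma^2I)$ and $\mathcal N(u',\sigma^2I)$ are $(\epsilon',\delta')$-close.

**Fact A.2** (Warren's bound; see Goldberg and Jerrum, 1995). Any $r\ge1$ polynomials of degree at most $D\ge1$ in $W$ real variables realize at most $(8eDr)^W$ sign vectors in $\{-,0,+\}^r$.

**Fact A.3** (Alon, Livni, Malliaris and Moran, 2019, Theorem 1). Suppose that a $(0.1,\,c/(n^2\log n))$-DP algorithm learns thresholds on $[N]$ from $n$ examples, with error at most $1/16$ with probability at least $15/16$, under every realizable distribution. Then $n=\Omega(\log^*N)$. The algorithm may output any classifier.

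The next lemma is a standard symmetrization argument.

**Lemma A.4.** Let $\omega_1,\dots,\omega_N$ be independent, and let $\mathcal F$ be a set of tuples $(f_1,\dots,f_N)$ of $[0,1]$-valued functions. Suppose that for all $\omega,\omega'$, the vector $(f_l(\omega_l),f_l(\omega_l'))_{l\le N}$ takes at most $e^\Gamma$ values over $\mathcal F$, where $\Gamma\ge1$. Then

(a) $\displaystyle\mathbb E\Big(\sup_f\frac1N\sum_l\big(\mathbb Ef_l-f_l(\omega_l)\big)-2\sqrt{\Gamma/N}\Big)_+\le\frac1{\sqrt N}$;

(b) $\displaystyle\mathbb E\sup\Big\{\frac1N\sum_l\mathbb Ef_l:\ f_l(\omega_l)=0\text{ for all }l\Big\}\le\frac{4\Gamma}N$, where $\sup\emptyset=0$.

*Proof.* For $\lambda>0$, let $Y=\sup_f\sum_l[(1-\lambda)\mathbb Ef_l-(1+\lambda)f_l(\omega_l)]$. Take an independent copy $\omega'$ and independent random signs $\eta_l$. Write $a_l=f_l(\omega_l)$ and $a_l'=f_l(\omega_l')$. By Jensen's inequality and symmetry,
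$$\mathbb Ee^{2\lambda Y}\le\mathbb E\sup_f\exp\Big(\sum_l\big[2\lambda\eta_l(a_l'-a_l)-2\lambda^2(a_l'+a_l)\big]\Big)\le e^\Gamma .$$
The last step bounds the supremum by a sum and uses $(a_l'-a_l)^2\le a_l'+a_l$. It follows that $\mathbb E(Y-\Gamma/(2\lambda))_+\le1/(2\lambda)$.

The supremum in (a) is at most $Y/N+2\lambda$; take $\lambda=\frac12\sqrt{\Gamma/N}$. With $\lambda=1/2$, the supremum in (b) is at most $2Y_+/N$. ∎

## B Utility Analysis: Proof of Theorem 5.1

**The score.** Fix $A$ and $\chi$. There are at most $|\mathcal T|$ attainable sketches, and their least cost is $\min_\phi s(\phi)$. The normalizing constant $Z$ in Phase 1 is therefore at least $e^{-q\min s}$. The entropy of $z$ equals $q\,\mathbb E\,\mathrm{cost}(z)+\log Z$ and is at most $\log|\mathcal T|$. This gives the first claim.

**Distant patterns have distant sketches.** For $a,b\in\mathcal T$, define
$$D_G(a,b)=|\{i\in G:a_i\ne b_i\}|,\qquad X_H(a,b)=|\{i\in H:\chi_i(a_i)\ne\chi_i(b_i)\}|,$$
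and let
$$Y=\max_{a,b\in\mathcal T}\big[2D_G(a,b)-8X_H(a,b)\big].$$
Unconditionally, $G$, $H$ and $\chi$ are independent and $H\subset_\rho[n]$. If $a$ and $b$ differ in $t$ coordinates, then $D_G\sim\mathrm{Bin}(t,\rho)$ and $X_H\sim\mathrm{Bin}(t,\rho/2)$ are independent. Hence
$$\mathbb E\,e^{D_G/4-X_H}\le\exp\Big(t\rho\Big[e^{1/4}-1-\frac{1-e^{-1}}2\Big]\Big)\le1.$$
Summing over pairs gives $\mathbb Ee^{Y/8}\le|\mathcal T|^2$, so $\mathbb EY\le16\log|\mathcal T|$.

**Decoding is accurate.** Let $a$ be the pattern of $\hat\phi$, so that $z_i=\chi_i(a_i)$ for $i\in A$. Write $\pi=\pi^{G,H}$, and let $b$ be the pattern of $\phi\sim\pi$. The point mass at $\hat\phi$ has objective value $|G|/2$. Also $\|\pi_i\|^2\ge\pi_i(a_i)^2\ge1-2(1-\pi_i(a_i))$. Therefore
$$\frac{|G|}2\ge J_{G,H}(\pi)\ge\frac{|G|}2-\mathbb E_bD_G(a,b)+8\,\mathbb E_bX_H(a,b).$$
It follows that
$$\sum_{i\in G}(1-\pi_i(a_i))=\mathbb E_bD_G(a,b)\le\mathbb E_b\big[2D_G(a,b)-8X_H(a,b)\big]\le Y.$$
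The dependence of $a$ on $A$ and $\chi$ is harmless, because $Y$ is a maximum over all pairs.

Given $(A,\chi,z)$, the left side has expectation $\rho\sum_i(1-p_i(a_i))$. Thus
$$\mathbb E\sum_i(1-p_i(a_i))\le\frac{16\log|\mathcal T|}{\rho}.$$

**Release.** Client $i$ receives $a_i$ whenever $p_i(a_i)>7/8$ and $\zeta_i\ge-1/8$. We have
$$\Pr(\zeta_i<-1/8)=\Pr(\zeta_i>1/8)\le e^{-1/(128\sigma^2)}\le e^{-\Lambda}=\frac{\delta}{8n}.\tag{2}$$
Markov's inequality now gives $\mathbb E|F|\le128\log|\mathcal T|/\rho+\delta/8$. ∎

## C Privacy Analysis: Proof of Theorem 5.2

Fix a client $j$. The *reference run* executes Algorithm 1 with the same parameters on the clients $[n]\setminus\{j\}$. We mark its quantities with a superscript $0$. It is the same for any two $j$-neighbors, so it suffices to compare the real run with it.

In the three lemmas below, we condition on $A$ and $\chi$. The reference run uses the anchors $A\setminus\{j\}$ and the same functions $\chi_i$. Let $z_{-j}$ be the sketch without coordinate $j$.

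**Lemma C.1** (Selection). If $j\notin A$, the probability of each value of $z_{-j}$ is within a factor $e^{\pm q}$ of its reference probability. If $j\in A$, it is at most $2e^q$ times its reference probability.

*Proof.* The attainable values of $z_{-j}$ are the same in both runs, and $s^0\le s\le s^0+1$ on $\Phi$.

If $j\notin A$, each unnormalized weight is between $e^{-q}$ and $1$ times its reference weight.

If $j\in A$, each $z_{-j}$ has one or two attainable completions. Each completion costs at least $\mathrm{cost}^0(z_{-j})$, and one costs at most $\mathrm{cost}^0(z_{-j})+1$. Their total weight is therefore between $e^{-q}$ and $2$ times the reference weight.

Normalizing proves both claims. ∎

**Lemma C.2** (Decoding). Fix any $z$, and give the reference run the sketch $z_{-j}$. Then $\Delta^2:=\sum_{i\ne j}\|p_i-p_i^0\|^2$ is at most $\rho$ if $j\notin A$, and at most $34\rho/q^2$ if $j\in A$.

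*Proof.* Couple the runs by using $G\setminus\{j\}$ and $H\setminus\{j\}$ in the reference run. The objectives $J$ and $J^0$ are defined on the same convex set of distributions on $\Phi$. They satisfy $J^0\le J\le J^0+B$, where
$$B=\tfrac12\mathbf 1[j\in G]+8\cdot\mathbf 1[j\in H].$$
Let $\pi$ and $\pi^0$ be their minimizers. First-order optimality of $\pi^0$ for the quadratic $J^0$ gives the first inequality in
$$J^0(\pi^0)+\frac12\sum_{i\in G\setminus\{j\}}\|\pi_i-\pi_i^0\|^2\le J^0(\pi)\le J(\pi)\le J(\pi^0)\le J^0(\pi^0)+B.$$
So the sum of squares is at most $2B$. In particular, it vanishes unless $j\in G\cup H$.

Let $\kappa=\Pr(j\in G\cup H)$. For $i\ne j$, this event is independent of $\{i\in G\}$. By the Cauchy–Schwarz inequality,
$$\|p_i-p_i^0\|^2\le\kappa\,\mathbb E\big[\|\pi_i-\pi_i^0\|^2\mid i\in G\big]=\frac\kappa\rho\,\mathbb E\big[\mathbf 1[i\in G]\,\|\pi_i-\pi_i^0\|^2\big].$$
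Summing over $i\ne j$ gives $\Delta^2\le(\kappa/\rho)\,\mathbb E[2B]$.

If $j\notin A$, then $\kappa=\mathbb E[2B]=\rho$. If $j\in A$, then $\kappa\le2\rho/q$ and $\mathbb E[2B]\le17\rho/q$. ∎

**Lemma C.3** (Release). In the setting of Lemma C.2, the messages to the clients other than $j$ in the two runs are $(\epsilon',3\delta/8)$-close. Here $\epsilon'=q$ if $j\notin A$, and $\epsilon'=1/2$ if $j\in A$.

*Proof.* By Lemma C.2 and the choice of $\rho$, in both cases $17\Lambda\Delta\le\epsilon'$. In particular $\Delta\le1/8$.

Consider a hybrid that performs the tests of the real run, but sends the mode of $p_i^0$ when a test passes. Suppose that all $\zeta_i\le1/8$. A passing client then has a view $v$ with $p_i(v)>5/8$. This forces $p_i^0(v)>1/2$, so the two modes agree. By (2), the hybrid and the real run differ with probability at most $\delta/8$.

The hybrid and the reference run apply the same map to noisy versions of $(\|p_i\|_\infty)_{i\ne j}$ and $(\|p_i^0\|_\infty)_{i\ne j}$. These vectors are at distance at most $\Delta$. Since $\sqrt{2\log(10/\delta)}/\sigma<17\Lambda$, Fact A.1 shows that the two outputs are $(\epsilon',\delta/8)$-close.

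Let $\nu$, $\tilde\nu$ and $\nu^0$ be the real, hybrid and reference laws. Then
$$\nu(E)\le \tilde\nu(E)+\delta/8\le e^{\epsilon'}\nu^0(E)+2\delta/8,\qquad \nu^0(E)\le e^{\epsilon'}\nu(E)+(1+e^{\epsilon'})\delta/8.$$
Since $1+e^{1/2}\le3$, the lemma follows. ∎

**Combining the lemmas.** Let $\mu$ and $\mu^0$ be the laws of the messages to the clients other than $j$ in the real and reference runs. Write $\mu=(1-q)\mu_{\rm out}+q\mu_{\rm in}$, according to whether $j$ is an anchor. The law of $(A\setminus\{j\},\chi)$ is the same in the two cases.

Put $\delta'=3\delta/8$. Averaging Lemma C.3 over the sketch and using Lemma C.1 gives, for every event $E$,
$$\mu_{\rm out}(E)\le e^{2q}\mu^0(E)+\delta',\qquad \mu^0(E)\le e^{2q}\mu_{\rm out}(E)+\delta',\qquad\mu_{\rm in}(E)\le4\mu^0(E)+\delta'.$$
The last inequality uses $2e^{q+1/2}\le4$. Now $(1-q)e^{2q}+4q\le e^{5q}$, and $\mu_{\rm out}\le\mu/(1-q)\le e^{2q}\mu$. Hence
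$$\mu(E)\le e^{5q}\mu^0(E)+\delta',\qquad\mu^0(E)\le e^{4q}\mu(E)+\delta'.$$
If $\mu'$ is the corresponding law for a $j$-neighbor, then
$$\mu(E)\le e^{9q}\mu'(E)+(1+e^{1/2})\delta'\le e^\epsilon\mu'(E)+\delta.$$
Finally, for $i\ne j$, the model $g_i$ depends only on the message and the data of client $i$. The models therefore inherit the guarantee. ∎

## D Proofs of Theorem 5.3 and Corollary 5.4

### D.1 Proof of Theorem 5.3

Choose heads $\hat h_i$ such that $\hat g_i=\hat h_i\circ\hat\phi$ produces the labeling $v_i(\hat\phi)$. Put $\hat s_i=s_i(v_i(\hat\phi))$.

By Definition 3.1, the class $\mathcal H\circ\Phi$ has at most $e^{P+K}$ labelings of any $2M$ inputs. The tuples $(h_1\circ\phi,\dots,h_n\circ\phi)$ have at most $e^{P+nK}$ joint labelings of $2M$ inputs per client.

For all $\phi$ and $h$, we have $\beta_i+\gamma s_i(v_i(\phi))\le\hat R_i(h\circ\phi)$. Apply Theorem 5.1 conditionally on the data, compare with fixed $(\phi,h_1,\dots,h_n)$, and take the infimum. This gives
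$$\mathbb E\sum_i(\beta_i+\gamma\hat s_i)\le n\,\mathrm{OPT}+\frac{10\gamma P}\epsilon,\qquad\mathbb E|F|\le\frac{CP\Lambda^2}{\epsilon^2}.\tag{3}$$

Let $\psi_i$ be the supremum of $\Pr_{\mathcal D_i}(g(x)\ne g'(x))$ over pairs $g,g'\in\mathcal H\circ\Phi$ that agree on the unlabeled inputs of client $i$. By Lemma A.4(b), $\mathbb E\psi_i\le8(P+K)/M$. If $i\notin F$ and the client accepts its message, then
$$R_i(g_i)\le R_i(\hat g_i)+\psi_i.\tag{4}$$

**Part (i).** With $\gamma=1$, every labeling is accepted and $\beta_i+\hat s_i=\hat R_i(\hat g_i)$. By (4),
$$\sum_iR_i(g_i)\le\sum_i(\beta_i+\hat s_i)+\sum_i(R_i-\hat R_i)(\hat g_i)+\sum_i\psi_i+|F|.$$
Apply Lemma A.4(a) to all $nm$ labeled points. The second sum on the right then has expectation at most $3n\sqrt{(P+nK)/(nm)}$. Now use (3).

**Part (ii).** Let $\xi_i=\big(\sup_{g\in\mathcal H\circ\Phi}(R_i-\hat R_i)(g)-\gamma\big)_+$. This is zero if $\gamma=1$. Otherwise, Lemma A.4(a) gives $\mathbb E\xi_i\le1/\sqrt m$.

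Every output satisfies $\hat R_i(g_i)\le\beta_i+\gamma$, so
$$R_i(g_i)\le\beta_i+2\gamma+\xi_i.\tag{5}$$
Since $\mathbb E\beta_i\le\inf_gR_i(g)$, this proves the stand-alone guarantee. Note also that
$$\gamma\le2\min\{1,\sqrt{P/m}\}+2\sqrt{K/m}.\tag{6}$$
If $P\Lambda^2\ge n\epsilon^2$, then (5) and (6) already give the claim.

Otherwise $P\le n$. Let $I$ be the set of clients outside $F$ that accept their message. There are three kinds of clients.

- For $i\in I$, inequality (4) holds and $\hat R_i(\hat g_i)=\beta_i+\gamma\hat s_i$.
- For $i\notin I\cup F$, we have $\hat s_i=1$ and the client uses its own ERM. So $R_i(g_i)\le\beta_i+\gamma\hat s_i+\xi_i$.
- For $i\in F$, we use (5).

Summing over clients,
$$\sum_iR_i(g_i)\le\sum_i(\beta_i+\gamma\hat s_i)+2\gamma|F|+\sum_i(\psi_i+\xi_i)+\sum_{i\in I}(R_i-\hat R_i)(\hat g_i).$$
Apply Lemma A.4(a) to the class indexed by $(I,\phi,h_1,\dots,h_n)$, with the loss set to zero outside $I$. Here $\Gamma=P+nK+n$. The last sum then has expectation at most $Cn\sqrt{(K+1)/m}$. The claim follows from (3) and (6). ∎

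### D.2 Proof of Corollary 5.4

The heads have VC dimension $k$, so Sauer's lemma gives $K\le k\log(2M+1)$.

To bound $P$, we count layer by layer, as in Bartlett et al. (2019). Fix the $2nM$ inputs. Once the activation signs of the earlier layers are fixed, the pre-activations of the next layer are at most $2nMW$ polynomials of degree at most $L$ in the parameters. By Fact A.2, the parameter space splits into at most $(16eLnMW)^{WL}$ regions. On each region, all features are fixed polynomials of degree at most $L$.

The trace $\tau_i(\phi)$ is determined by the sign vectors in the row space of client $i$'s $k\times2M$ feature matrix. These are in turn determined by the signs of all its square minors. Indeed, those signs identify a row basis and its chirotope, and the chirotope determines the covectors (Björner et al., 1999, Chapter 3).

Over all clients there are at most $n(2M+1)^k$ minors, each of degree at most $kL$. Applying Fact A.2 on each region gives
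$$P=O\big(W(L+k)\log(nMW)\big).$$
The corollary now follows from Theorem 5.3(i). ∎

## E Proof of Theorem 6.1

As in lower bounds for private selection (Steinke and Ullman, 2017), a good output will reveal who took part. We must also prevent a client from finding a good output by itself.

**The problem.** There is a single input, so unlabeled data carry no information. The predictions are $N=\lfloor e^P\rfloor$ items, $\Phi$ consists of the constant predictors, and the head is the identity. A label is a vector $y\in\{0,1\}^N$, and $\ell(a,y)=y_a$. This problem has complexity $(P,0)$.

**The distributions.** Put
$$g=\min\{n,\lfloor1/\epsilon\rfloor\},\qquad T=\min\Big\{\Big\lfloor\frac ng\Big\rfloor,\Big\lfloor\frac P{4\log(100P)}\Big\rfloor\Big\},\qquad\eta=\frac1{20}\min\Big\{1,\sqrt{\frac P{gm}}\Big\}.$$
Form $T$ disjoint groups of $g$ clients. Independently mark each item *special* with probability $e^{-P/2}$. For each group $t$ and item $a$, toss an independent coin $\kappa_{t,a}$ with success probability $1/(100P)$.

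The clients of group $t$ *like* item $a$ if $a$ is special and $\kappa_{t,a}=1$. Clients outside the groups like nothing. The coordinates of a client's label are independent. They have mean $1/2-\eta$ on liked items and mean $1/2$ on the others.

Each item is liked by all groups with probability $e^{-P/2}(100P)^{-T}\ge e^{-3P/4}$, independently of the other items. For large $P$, such an item exists with probability at least $3/4$. Hence
$$\mathbb E\,\mathrm{OPT}\le\frac12-\frac34\cdot\frac{\eta Tg}n.\tag{7}$$

Fix a client in group $t$, and let $\hat a$ be its prediction. We show that it likes $\hat a$ with probability at most $1/4$.

**Another group rarely likes $\hat a$.** Let $t'\ne t$, and replace the datasets of group $t'$ by fixed ones. The prediction then becomes independent of the coins $\kappa_{t',\cdot}$. So it lands on a successful coin of $t'$ with probability $1/(100P)$.

Apply group privacy conditionally on the instance and the data, using $g\epsilon\le1$. In the real run this gives
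$$\Pr(\kappa_{t',\hat a}=1)\le e\big(1/(100P)+g\delta\big).$$
Sum over $t'$, using $T\le P$ and $Tg\delta\le1/100$. Some other group likes $\hat a$ with probability at most $2e/100<0.06$.

**Group $t$ alone rarely likes $\hat a$.** Let $Q_a=\prod_y\big(1+2\eta(1-2y_a)\big)$, where the product is over the $gm$ labels of group $t$. This is the likelihood ratio between "only group $t$ likes $a$" and "nobody likes $a$". The first event has prior probability at most $e^{-P/2}$, and the second has prior probability at least $1/2$. Items are independent, so the posterior probability of the first event given all data is at most $2e^{-P/2}Q_a$.

By Hoeffding's inequality and a union bound, with probability at least $1-e^{-P}$ every item satisfies
$$\log Q_a\le2\eta\sum_y(1-2y_a)\le2\eta\big(2\eta gm+2\sqrt{gmP}\big)\le P/4.$$
So $\hat a$ is liked by group $t$ alone with probability at most $2e^{-P/4}+e^{-P}$.

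For large $P$, the two bounds sum to at most $1/4$. The expected average risk is therefore at least $1/2-\eta Tg/(4n)$. By (7), some instance has $\mathcal E\ge\eta Tg/(2n)$. Finally,
$$\frac{Tg}{n}\ge c\min\Big\{1,\frac{P}{n\epsilon\log P}\Big\},\qquad \eta\ge\frac1{20}\min\Big\{1,\sqrt{\frac{\epsilon P}{m}}\Big\}.\qquad∎$$

## F Proof of Theorem 6.2

We reduce from privately learning thresholds, in the spirit of Alon, Bassily and Moran (2019).

**A hard prior.** By Fact A.3, for $N$ large enough in terms of $n$, every $(\epsilon,\delta)$-DP learner with $n$ examples has expected error at least $1/256$ on some threshold task $(t,\nu)$. Here $\nu$ is a distribution on $[N]$, the threshold $t$ is a half-integer, and the labels are $\mathrm{sign}(u-t)$.

These learners form a compact convex set of stochastic matrices, and the expected error is continuous and affine in the learner. By compactness and the minimax theorem, there is a finitely supported prior $\mathcal Q$ on tasks under which every such learner has expected error at least $1/300$.

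**The distributions.** Let $D=d/2$. For each $r\in[D]$, independently draw $(t_r,\nu_r)\sim\mathcal Q$. Then draw independent $u_{ir}\sim\nu_r$ for all clients $i$.

A sample from $\mathcal D_i$ picks $r\in[D]$ uniformly. It returns the input $x_{ir}=u_{ir}e_r+e_{D+r}$ with label $\mathrm{sign}(u_{ir}-t_r)$. The vector $(1,\dots,1,-t_1,\dots,-t_D)$ classifies all these points correctly, so $\mathrm{OPT}=0$.

Fix $i$ and $r$. Condition on the indices picked by all samples, and on everything that concerns indices other than $r$. The dataset of each client $j$ is then a function of the single example $Z_j=(u_{jr},\mathrm{sign}(u_{jr}-t_r))$. These examples are i.i.d. from a task drawn from $\mathcal Q$.

**Part (b).** With probability at least $1-(m+M)/D\ge1/2$, no sample of client $i$ picks $r$. In that case no dataset depends on $Z_i$. By JDP, the classifier $u\mapsto g_i(ue_r+e_{D+r})$ is a DP function of the examples, and $Z_i$ is a fresh test example for it. So $g_i$ errs on $x_{ir}$ with conditional probability at least $1/300$.

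**Part (a).** With probability at least $1-m/D\ge1/2$, no labeled sample of client $i$ picks $r$. In that case its prediction at $x_{ir}$ has the form $f(\mathsf b,u_{ir})$. Here $\mathsf b$ is the billboard, and $f$ is a fixed randomized map that does not use the label in $Z_i$.

Let $\mathsf b'$ be the billboard obtained when $Z_i$ is replaced by an independent example from the same task. Then $f(\mathsf b',\cdot)$ is the output of a DP learner, and $Z_i$ is fresh for it. It therefore errs on $Z_i$ with probability at least $1/300$.

The billboard is DP, and we may take $c$ small enough that $\delta\le1/1000$. So $f(\mathsf b,u_{ir})$ errs with probability at least $e^{-0.1}(1/300-1/1000)\ge1/500$.

In both parts, $g_i$ errs on $x_{ir}$ with overall probability at least $1/1000$. Averaging over $i$ and $r$ shows that some choice of distributions has $\mathcal E\ge1/1000$. ∎
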